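# On the limits of adjusting for a non-differentially mismeasured ordinal confounder when the exposure is not binary

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adjusting for a non-differential proxy of a confounder is expected to give a risk difference between the crude and the true ones. For non-binary exposures and monotonic outcomes, the available guarantee requires the probabilities of the two contrasted exposure levels to move in opposite directions with the confounder. We determine exactly how far this requirement can be relaxed when the confounder has finitely many ordered levels and the proxy has monotone likelihood ratios. For each bound on effect modification, we give a necessary and sufficient condition for the guarantee to hold for all confounder distributions and all such proxies. If effect modification is unbounded, no relaxation is possible. If it is absent and the exposure follows a continuous natural exponential family, the guarantee holds for all contrasts in an interval of doses if and only if the confounder changes the density of each dose by a factor of at most two. In the same setting, we find the exact worst-case amplification of the bias for doses above all the conditional means of the exposure.

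**Keywords:** bias amplification, causal inference, confounding, continuous exposure, misclassification

**MSC 2020:** 62D20

## 1 Introduction

Greenland [1] argued that adjusting for a non-differentially mismeasured confounder removes part of the confounding bias. Ogburn and VanderWeele [2] proved this for binary variables under monotonicity, and later studied ordinal confounders [3]. Further results for binary confounders appear in refs. [4,5]. Zhang and Lee [6] covered ordinal and continuous confounders under positive dependence conditions, which hold when the proxy has monotone likelihood ratios. Their exposure is binary.

Peña et al. [7, Theorem 2] considered discrete and continuous exposures. They assumed that the probability of one contrasted level is non-decreasing in the confounder and that of the other is non-increasing. For a binary exposure, the first half of this assumption implies the second. For other exposures, the assumption excludes natural comparisons, such as heavy versus moderate smoking when the confounder makes both more likely.

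Some restriction is needed even in the simplest models. Let the confounder $C$ be $-1$ or $1$ with equal probability, let the exposure be $A=C+\epsilon_A$, and let the outcome be $Y=\alpha A+C+\epsilon_Y$, with independent standard normal errors. Let the proxy have 95% sensitivity and specificity. Compare the doses 2 and 1, which are about the 92nd and 74th percentiles of $A$. The bias of the crude risk difference is $\tanh 2-\tanh 1\approx0.20$. With $\ell=\frac12\log 19$, the bias after standardizing over the proxy is

$$\tfrac12\{\tanh(2+\ell)+\tanh(2-\ell)-\tanh(1+\ell)-\tanh(1-\ell)\}\approx0.47 .$$

Thus, an accurate proxy more than doubles the bias.

We characterize the contrasts for which adjustment cannot increase or reverse the bias, for monotonic outcomes and proxies with monotone likelihood ratios. The answer depends on how much effect modification is allowed, and the assumption in ref. [7] is its limiting case. Without effect modification, we also give sharp bounds on the amplification. To our knowledge, these are the first necessary and sufficient conditions for this problem when the exposure is not binary.

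## 2 Preliminaries

Let $A$ be a discrete or continuous exposure and $Y$ an outcome. Let $C$ be an unobserved confounder with ordered levels $1,\dots,K$ that suffices for confounding control, with $p(C)$ strictly positive. Let $D$ be a proxy with finitely many ordered levels such that $(A,Y)\perp D|C$. For two exposure levels $a$ and $\bar a$, define

$$RD_{\text{true}}=\sum_c(E[Y|a,c]-E[Y|\bar a,c])p(c),\qquad RD_{\text{obs}}=\sum_d(E[Y|a,d]-E[Y|\bar a,d])p(d),$$

and $RD_{\text{crude}}=E[Y|a]-E[Y|\bar a]$. When $RD_{\text{crude}}\ne RD_{\text{true}}$, the *bias ratio* is

$$\rho=\frac{RD_{\text{obs}}-RD_{\text{true}}}{RD_{\text{crude}}-RD_{\text{true}}}.$$

We write $f_c=p(a|c)$ and $g_c=p(\bar a|c)$ for the probabilities or densities of the two levels. Throughout, $f$ and $g$ are strictly positive and not proportional. The latter means that the two exposure groups differ in their distribution of $C$. For vectors $x$ and $h$, we write $x[h]=\sum_cx_ch_c$.

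Let $m_c=E[Y|a,c]$, $\bar m_c=E[Y|\bar a,c]$, and $1\le\Lambda<\infty$. The outcome is *$\Lambda$-monotonic* if

- $m$ and $\bar m$ are both non-decreasing or both non-increasing, and
- for every $c<K$, each of $|m_{c+1}-m_c|$ and $|\bar m_{c+1}-\bar m_c|$ is at most $\Lambda$ times the other.

Thus, $\Lambda=1$ means that there is no effect modification on the difference scale. The outcome is *$\infty$-monotonic* if the first condition holds. This is the notion of monotonicity in ref. [7].

The proxy has *monotone likelihood ratios* (MLR) [8] if $p(d|c)p(d'|c')\ge p(d'|c)p(d|c')$ for all $c<c'$ and $d<d'$. We call the contrast $(a,\bar a)$ *$\Lambda$-attenuating* if $RD_{\text{obs}}$ lies between $RD_{\text{true}}$ and $RD_{\text{crude}}$ for every $p(C)$, every MLR proxy, and every $\Lambda$-monotonic outcome. This is a property of $f$ and $g$ alone.

Refs. [3,7] assume instead that $p(D|C)$ is *tapered*, i.e., that it is a $K\times K$ matrix whose rows and columns are non-increasing away from the diagonal. However, the last step in the proof of ref. [7, Lemma 14] uses the MLR property, and tapering alone is not enough. For instance, let $A$ be binary, $p(C)=(\varepsilon,1-2\varepsilon,\varepsilon)$, $f=(\frac14,\frac12,\frac12)$, and $m=\bar m=(0,0,1)$. Let $p(d|c)$ be $0.8$ if $d=c$ and $0.1$ otherwise. By equation (5) in the Appendix, as $\varepsilon\to0$,

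$$\rho\to\sum_d\frac{p(d|C=1)\,p(d|C=3)}{p(d|C=2)}=1.6125 .$$

We therefore work with MLR proxies.

## 3 Settings with bounded effect modification

The following theorem is our main result.

**Theorem 1.** *Let $1\le\Lambda<\infty$. The contrast $(a,\bar a)$ is $\Lambda$-attenuating if and only if the following hold, possibly after interchanging $a$ and $\bar a$.*

*(i) The ratio $f/g$ is non-decreasing.*

*(ii) For every $i<K$ and every distribution $\nu$ on $\{i+1,\dots,K\}$,*

$$\frac{f_1(\nu[f]-f_i)}{\nu[f]^2}\ \ge\ \Lambda\,\frac{g_1(\nu[g]-g_i)}{\nu[g]^2}.\tag{1}$$

*(iii) For every $i>1$ and every distribution $\nu$ on $\{1,\dots,i-1\}$,*

$$\frac{g_K(\nu[g]-g_i)}{\nu[g]^2}\ \ge\ \Lambda\,\frac{f_K(\nu[f]-f_i)}{\nu[f]^2}.\tag{2}$$

*The conditions remain necessary if only proxies that are both MLR and tapered are allowed.*

It suffices to check distributions $\nu$ with at most two support points (Lemma 10). Each check thus involves at most four levels of $C$, however large $K$ is.

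Letting $\Lambda$ grow shows that the assumption on the exposure in ref. [7] cannot be weakened without restricting the outcome. The sufficiency part of the next corollary also follows from the arguments in refs. [6,7].

**Corollary 2.** *The contrast $(a,\bar a)$ is $\infty$-attenuating if and only if one of $f$ and $g$ is non-decreasing and the other is non-increasing.*

For finite $\Lambda$, the two probabilities may move in the same direction. In that case, the theorem reduces to finitely many inequalities.

**Corollary 3.** *Let $1\le\Lambda<\infty$, and let $g$ and $f/g$ be non-decreasing. Then, $(a,\bar a)$ is $\Lambda$-attenuating if and only if*

$$\frac{f_1(f_j-f_i)}{f_j^2}\ge\Lambda\,\frac{g_1(g_j-g_i)}{g_j^2}\qquad\text{for all }i<j.$$

For example, let $C$ be deprivation in three levels. Let heavy and moderate smoking have probabilities $f=(0.2,0.3,0.4)$ and $g=(0.3,0.35,0.4)$. Both increase with deprivation, so the result in ref. [7] does not apply. By the corollary, the contrast is $\Lambda$-attenuating exactly when $\Lambda\le4/3$.

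## 4 Settings without effect modification

In this section, $\Lambda=1$. We say that the exposure follows a *natural exponential family* if, for every level $a'$,

$$p(a'|c)=b(a')\exp\{a'\theta_c-\psi(\theta_c)\},\qquad\theta_1<\dots<\theta_K,\tag{3}$$

where $\psi$ is the log-normalizing function and the $\theta_c$ lie in the interior of its domain. Examples are Poisson exposures, binomial exposures with a common number of trials, and normal exposures with a common variance. Theorem 1 then becomes an overlap condition.

**Theorem 4.** *Let the exposure follow a natural exponential family. Then, $(a,\bar a)$ is $1$-attenuating if and only if, for every $p(C)$,*

$$p(c|a)+p(c|\bar a)\ge p(c)\qquad\text{for }c\in\{1,K\}.$$

**Corollary 5.** *Let a continuous exposure follow a natural exponential family, and let $I$ be an interval of positive length on which $b>0$. Then, all contrasts between distinct doses in $I$ are $1$-attenuating if and only if*

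$$\max_cp(a|c)\le2\min_cp(a|c)\qquad\text{for all }a\in I.$$

The constant 2 depends neither on the family nor on $K$. In the example of Section 1, the largest such interval is $|a|\le\frac12\log2$. No unbounded interval ever qualifies, because $\log\{p(a|K)/p(a|1)\}$ is a non-constant affine function of $a$.

### 4.1 Worst-case amplification

We now ask how much harm adjustment can do. For $W,\bar W\ge1$, let

$$\kappa(W,\bar W)=\begin{cases}1&\text{if }1/W+1/\bar W\ge1,\\[4pt]\dfrac{W\bar W}{\big(\sqrt{W-1}+\sqrt{\bar W-1}\big)^2}&\text{otherwise.}\end{cases}$$

**Theorem 6.** *Let $g$ and $f/g$ be strictly increasing, and assume that*

$$\frac{f_c-f_1}{g_c-g_1}\ \text{ is non-decreasing in }c\ge2.\tag{4}$$

*For every $p(C)$, MLR proxy, and $1$-monotonic outcome with $RD_{\text{crude}}\ne RD_{\text{true}}$,*

$$0\le\rho\le\kappa\left(\frac{p(a)}{f_1},\frac{p(\bar a)}{g_1}\right).$$

*The supremum of $\rho$ over all these models equals $\kappa(f_K/f_1,\,g_K/g_1)$. Moreover, the assumptions on $f$ and $g$ hold if the exposure follows a natural exponential family and $a>\bar a\ge E[A|C=K]$.*

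The arguments of the first bound are the largest stabilized weights [9] in the two exposure groups. In the example of Section 1, the bound is $2.40$ and $\rho=2.31$. If both $f_K/f_1$ and $g_K/g_1$ tend to $\Gamma\ge2$, then the supremum tends to $\Gamma^2/\{4(\Gamma-1)\}$.

Condition (4) is vacuous for binary $C$. The next theorem shows that it cannot be dropped in general, and gives a weaker bound that holds without it.

**Theorem 7.** *Let $f/g$ be monotonic. For every $p(C)$, MLR proxy, and $1$-monotonic outcome with $RD_{\text{crude}}\ne RD_{\text{true}}$,*

$$0\le\rho\le\min\left\{\max_d\frac{p(d)}{p(d|a)},\ \max_d\frac{p(d)}{p(d|\bar a)}\right\}.$$

*If $K=3$, $g\propto(1,1,\Gamma)$, and $f\propto(1,r,r\Gamma)$ with $r,\Gamma>1$, then the suprema of $\rho$ and of this bound both equal $\Gamma$.*

The bound involves only observed variables. It rests on attenuation for the effect on the exposed, which was studied in refs. [2,6]. Taking $r$ and $\Gamma$ close to 1 shows that, for general exposures, amplification is possible however weak the dependence of $f$ and $g$ on the confounder is.

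### 4.2 Amplification for a fixed proxy

The worst cases above let $p(C)$ and the proxy vary. For an unbounded exposure, amplification also occurs when both are fixed.

**Theorem 8.** *Let the exposure follow a natural exponential family. Let $E[Y|a',c]=\alpha(a')+m_c$ for all $a'$, with $m_K\ne m_{K-1}$. Let $p(D|C)$ be strictly positive and MLR. If $\bar a\to\infty$ with $a-\bar a>0$ fixed and $b(a)b(\bar a)>0$, then*

$$\rho\to\sum_dp(d)\frac{p(d|K-1)}{p(d|K)}\ \ge\ 1+p(C<K)\sum_d\frac{\{p(d|K-1)-p(d|K)\}^2}{p(d|K)}.$$

Hence, every such proxy that distinguishes the two highest levels of $C$ amplifies the bias at sufficiently high doses. Both biases tend to zero in this limit, but Section 1 shows that they can be substantial at ordinary doses.

For a uniform binary confounder with sensitivity and specificity $p_D\in(\frac12,1)$, the limit is $\frac12\{p_D/(1-p_D)+(1-p_D)/p_D\}$. It grows without bound as the proxy improves. This is the opposite of the behavior in the categorical setting of ref. [7, Corollary 4], where a better proxy leaves less bias.

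## 5 Discussion

For monotonic outcomes and MLR proxies, we have characterized the exposure contrasts for which the partially adjusted risk difference always lies between the crude and the true ones. The assumption of Peña et al. on the exposure is the weakest possible when effect modification is unrestricted. Otherwise, it can be relaxed to the conditions in Theorem 1 and no further.

Our results concern standardization over the proxy. They do not conflict with the attenuation of linear regression coefficients in ref. [7, Appendix E]. The amplification arises because $p(D)$ may give much weight to strata that are rare in both exposure groups. Indeed, under the conditions of Theorem 7, its proof shows that standardizing to $p(D|a)$ or $p(D|\bar a)$ never amplifies the bias.

The conditions in Theorem 1 involve the unobserved confounder, and so they require substantive knowledge or validation data. We have not determined the exact worst-case amplification for arbitrary $f$ and $g$, and we have not treated continuous confounders or other effect measures.

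# Appendix

## A Proofs for Section 3

Products of vectors are taken coordinatewise, $\delta_c$ is the point mass at $c$, and $p$ abbreviates $p(C)$. For a distribution $\pi$ on $\{1,\dots,K\}$ and a vector $h\ge0$ with $\pi[h]>0$, let $\pi^h=\pi h/\pi[h]$. Define

$$\varphi(\pi)=(\pi^f[m]-\pi[m])-(\pi^g[\bar m]-\pi[\bar m]).$$

Extend $\varphi$ to non-zero $x\ge0$ by $\varphi(x)=|x|\varphi(x/|x|)$, where $|x|=\sum_cx_c$. Let $x^{(d)}_c=p(c)p(d|c)$, discarding levels with $p(d)=0$. Non-differential mismeasurement gives

$$RD_{\text{crude}}-RD_{\text{true}}=\varphi(p),\qquad RD_{\text{obs}}-RD_{\text{true}}=\sum_dp(d)\varphi(p(C|d))=\sum_d\varphi(x^{(d)}).\tag{5}$$

Rescaling $f$ or $g$ changes neither $\varphi$ nor conditions (i)–(iii). We therefore assume in the Appendix that $f_1=g_1=1$, and we write $R=f/g$. Under (i), $R\ge1$.

For a non-decreasing vector $s$, let $\mu=\pi[s]$ and $\mu_h=\pi^h[s]$. Let $\operatorname{cov}$ and $\operatorname{cov}_h$ denote covariance under $\pi$ and $\pi^h$. We repeatedly use Chebyshev's association inequality, which states that two non-decreasing functions of $C$ have non-negative covariance. In particular, $\mu_{hk}\ge\mu_h$ if $k\ge0$ is non-decreasing on the support of $h$.

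Comparing a function of the prior with its average over posteriors by concavity is a classical device [10]. Here, concavity is needed only along certain segments. Write $x\preceq y$ if $x_cy_{c'}\ge x_{c'}y_c$ for all $c<c'$, and call the segment from $x$ to $y$ *ordered*. For a function $\chi$, let

$$\chi''(\pi;s)=\frac{d^2}{d\tau^2}\chi\big(\pi(1+\tau s)\big)\Big|_{\tau=0}.$$

**Lemma 9.** *Let $\chi$ be continuous and homogeneous of degree one on the non-zero vectors $x\ge0$.*

*(a) If $\chi$ is concave on every ordered segment, and $x^{(d)}\preceq x^{(d')}$ for all $d<d'$, then $\sum_d\chi(x^{(d)})\le\chi(\sum_dx^{(d)})$.*

*(b) At an interior point $z$ of an ordered segment, the second derivative of $\chi$ along the segment, if it exists, equals $|z|\,\chi''(z/|z|;s)$ for some non-decreasing $s$.*

**Proof.** If $x\preceq y$, then $\chi(x)+\chi(y)\le2\chi((x+y)/2)=\chi(x+y)$. Since $x^{(1)}+\dots+x^{(d-1)}\preceq x^{(d)}$, part (a) follows by induction.

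For (b), let $z=(1-t)x+ty$ with $0<t<1$. On the support of $z$, the ratio $y/x\in[0,\infty]$ is non-decreasing, and $s=(y-x)/z$ is an increasing function of it. Extend $s$ monotonically to all levels. Then, $z+\tau(y-x)=z(1+\tau s)$. $\square$

**Lemma 10.** *Assume (i). Then, inequality (1) holds whenever $\nu[g]\le g_i$, and inequality (2) holds whenever $\nu[f]\le f_i$. Moreover, each holds for all $\nu$ if it holds for those with at most two support points.*

**Proof.** Reversing the order of the levels and interchanging $f$ and $g$ preserves (i) and interchanges (1) and (2). So consider (1). Let $r=\nu[f]/\nu[g]=\nu^g[R]\ge R_i\ge1$. The inequality reads

$$\nu[f]-f_i\ge\Lambda r^2(\nu[g]-g_i).\tag{6}$$

The left side is at least $r(\nu[g]-g_i)$, which proves the first claim. The distributions $\nu$ with a given value of $r$ form the section of a simplex by the hyperplane $\nu[f-rg]=0$. On this section, (6) is affine in $\nu$, and the extreme points have at most two support points. $\square$

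**Lemma 11.** *Assume (i), and let the outcome be non-decreasing and $\Lambda$-monotonic with $\Lambda<\infty$. Let $s$ be non-decreasing. Then, $\varphi''(\pi;s)\le0$ if $\mu_g\le\mu\le\mu_f$. The same holds if $\mu\le\mu_g$ and*

$$\frac{\operatorname{cov}(f,s)}{\pi[f]^2}\ge\Lambda\,\frac{\operatorname{cov}(g,s)}{\pi[g]^2}.\tag{7}$$

**Proof.** For $z=\pi(1+\tau s)$,

$$|z|\frac{z[fm]}{z[f]}=(1+\tau\mu)\left\{\pi^f[m]+\frac{\tau\operatorname{cov}_f(s,m)}{1+\tau\mu_f}\right\},$$

and likewise for $g$ and $\bar m$. The remaining terms of $\varphi(z)$ are affine in $\tau$. Thus,

$$-\tfrac12\varphi''(\pi;s)=(\mu_f-\mu)\operatorname{cov}_f(s,m)-(\mu_g-\mu)\operatorname{cov}_g(s,\bar m).\tag{8}$$

Both covariances are non-negative, which proves the first claim.

For the second, let $r=\pi[f]/\pi[g]$. Since $\mu_h-\mu=\operatorname{cov}(h,s)/\pi[h]$, the assumptions say that

$$\mu_f-\mu\ge\Lambda r(\mu_g-\mu)\ge0.\tag{9}$$

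For $i\le j$, the covariance of $1\{C>i\}$ and $1\{C>j\}$ under $\pi^h$ is $\pi^h(C\le i)\,\pi^h(C>j)$. Now, $\pi^f(C\le i)\ge\pi^g(C\le i)/r$ because $f\ge g$, and $\pi^f(C>j)\ge\pi^g(C>j)$ because $R$ is non-decreasing. Up to additive constants, $s$ and $m$ are non-negative combinations of such indicators. Therefore,

$$\operatorname{cov}_f(s,m)\ge\frac{\operatorname{cov}_g(s,m)}{r}\ge\frac{\operatorname{cov}_g(s,\bar m)}{\Lambda r}\ge0,\tag{10}$$

where the second inequality holds because $\Lambda m-\bar m$ is non-decreasing. Multiplying (9) and (10) shows that (8) is non-negative. $\square$

The next lemma provides the models used for the lower bounds. Let

$$H(\pi)=1-\Lambda+\frac{\Lambda}{\pi[g]}-\frac1{\pi[f]}.$$

**Lemma 12.** *Let $\xi$ and $\nu$ be distributions whose supports are $\{1,\dots,i\}$ and $\{i+1,\dots,K\}$, respectively. Let $0<t<1$, $m=1\{C>1\}$, and $\bar m=\Lambda m$. For every sufficiently small $\eta>0$, there are a strictly positive $p$ and a tapered MLR proxy such that*

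$$RD_{\text{obs}}-RD_{\text{true}}=p_1H(t\xi+(1-t)\nu),\qquad RD_{\text{crude}}-RD_{\text{true}}=p_1H(p).$$

*Moreover, $p\to\nu$ as $\eta\to0$.*

**Proof.** Let $p\propto\eta t\xi+(1-t)\nu$. If $C\le i$, draw $D$ uniformly from $\{1,\dots,i\}$. If $C>i$, do the same with probability $\eta$, and otherwise draw $D$ uniformly from $\{i+1,\dots,K\}$. This proxy is MLR, and it is tapered when $\eta/i\le(1-\eta)/(K-i)$. Moreover, $p(C|d)$ equals $t\xi+(1-t)\nu$ for $d\le i$, and $\nu$ for $d>i$. For the given outcome, $\varphi(x)=x_1H(x/|x|)$. The result follows from (5). $\square$

**Proof of Theorem 1.** *Sufficiency.* Assume (i)–(iii). By replacing $Y$ with $-Y$ if needed, let the outcome be non-decreasing.

We first show that (7) holds for every $\pi$ and every non-decreasing $s$. By linearity, it suffices to take $s=1\{C>i\}$ with $0<\pi(C>i)<1$. If $\operatorname{cov}(g,s)\le0$, then $\mu_f\ge\mu_g$ and $\pi[f]\ge\pi[g]$ give

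$$\frac{\mu_f-\mu}{\pi[f]}\ge\frac{\mu_g-\mu}{\pi[f]}\ge\Lambda\frac{\mu_g-\mu}{\pi[g]},$$

which is (7). Otherwise, let $\nu=\pi(\cdot\,|C>i)$. By (ii), inequality (6) holds for this $\nu$ with any $k\le i$ in place of $i$. Multiply it by $\pi_k\,\pi(C>i)$ and sum over $k\le i$. This gives

$$\operatorname{cov}(f,s)\ge\Lambda\left(\frac{\nu[f]}{\nu[g]}\right)^2\operatorname{cov}(g,s).$$

Since $\nu[f]/\nu[g]=\nu^g[R]\ge\pi^g[R]=\pi[f]/\pi[g]$, inequality (7) follows.

By Lemma 11, $\varphi''(\pi;s)\le0$ whenever $\mu\le\mu_f$. If $\mu>\mu_f$, reverse the order of the levels and replace $(f,g,m,\bar m,s)$ with $(g,f,-\bar m,-m,-s)$. This preserves (i) and the value of (8), interchanges (ii) and (iii), and leads to the case $\mu<\mu_g$, which is already covered.

By Lemma 9(b), $\varphi$ is therefore concave on ordered segments. Apply Lemma 9(a) to the non-zero vectors among $x_1\delta_1,\dots,x_K\delta_K$. Since $\varphi(\delta_c)=0$, this gives $\varphi(x)\ge0$ for all $x$. For an MLR proxy, $x^{(d)}\preceq x^{(d')}$ for all $d<d'$. Hence, $0\le\sum_d\varphi(x^{(d)})\le\varphi(p)$, and the claim follows from (5).

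*Necessity.* Assume that $RD_{\text{obs}}$ lies between $RD_{\text{true}}$ and $RD_{\text{crude}}$ for all $p(C)$, tapered MLR proxies, and $\Lambda$-monotonic outcomes.

We first show that $\varphi(p)\ne0$ when $p$ is strictly positive and the outcome is $\Lambda$-monotonic and strictly increasing. For $\pi=(1-t)\delta_k+t\delta_{k+1}$,

$$\varphi(\pi)=t(1-t)\left\{\frac{\Delta m\,\Delta f}{\pi[f]}-\frac{\Delta\bar m\,\Delta g}{\pi[g]}\right\},\tag{11}$$

where $\Delta h=h_{k+1}-h_k$. Choose $k$ with $R_k\ne R_{k+1}$. Let $D=C$, except that level $k+1$ is recorded as $k$ with probability $\eta\in(0,\frac12)$. This proxy is tapered and MLR, and only $d=k$ contributes to the sum in (5).

Assume to the contrary that $\varphi(p)=0$. Then, $RD_{\text{obs}}=RD_{\text{true}}$ for all such $\eta$ and, thus, (11) vanishes on an interval of values of $t$. As functions of $t$, $\pi[f]$ and $\pi[g]$ are affine and linearly independent. Hence, $\Delta m\,\Delta f=\Delta\bar m\,\Delta g=0$. This gives $\Delta f=\Delta g=0$, which contradicts $R_k\ne R_{k+1}$.

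The triples $(p,m,\bar m)$ just considered form a convex set, so $\varphi(p)$ has constant sign on it. Interchange $a$ and $\bar a$ if needed to make the sign positive. By continuity, $\varphi(\pi)\ge0$ for all $\pi$ and all non-decreasing $\Lambda$-monotonic outcomes. For strictly increasing $m=\bar m$ and any $k$, expression (11) has the sign of $f_{k+1}g_k-f_kg_{k+1}$. This proves (i).

It also follows that $RD_{\text{obs}}\le RD_{\text{crude}}$ for all non-decreasing $\Lambda$-monotonic outcomes. Letting $\eta\to0$ in Lemma 12 gives $H(t\xi+(1-t)\nu)\le H(\nu)$. By continuity, this holds for $\xi=\delta_i$ and every $\nu$ on $\{i+1,\dots,K\}$. Differentiating at $t=0$ gives

$$\Lambda\frac{\nu[g]-g_i}{\nu[g]^2}-\frac{\nu[f]-f_i}{\nu[f]^2}\le0,$$

which is (ii). Condition (iii) follows by the reflection used above, since reversing the levels of both $C$ and $D$ preserves tapering and MLR. $\square$

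**Proof of Corollary 2.** Every $\infty$-monotonic outcome is a limit of outcomes that are $\Lambda$-monotonic for some finite $\Lambda$. Thus, the contrast is $\infty$-attenuating if and only if it is $\Lambda$-attenuating for all finite $\Lambda$. Since $R$ is not constant, (i) fixes the labeling of $a$ and $\bar a$. Taking $\nu=\delta_j$ and $\Lambda\to\infty$ in (1) and (2) shows that $g$ is non-increasing and $f$ is non-decreasing. Conversely, these properties imply (i), and they imply (ii) and (iii) by Lemma 10. $\square$

**Proof of Corollary 3.** The stated inequalities are (1) for point masses, so they are necessary. Assume that they hold. Since $f$ is non-decreasing, (iii) holds by Lemma 10. For (ii), we may assume that $\nu[g]>g_i$. Let $\omega$ be the distribution with

$$\omega_j\propto\nu_j(g_j-g_i)=\nu_jg_j(1-g_i/g_j).$$

The last factor is non-decreasing in $j$, so $\omega[R^2]\ge\omega[R]^2\ge\nu^g[R]^2$. Therefore,

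$$\nu[f]-f_i\ge\Lambda\sum_j\nu_jR_j^2(g_j-g_i)=\Lambda\,\omega[R^2](\nu[g]-g_i)\ge\Lambda\,\nu^g[R]^2(\nu[g]-g_i),$$

which is (6). $\square$

## B Proofs for Section 4

Recall that $f_1=g_1=1$, and let $u=f-1$ and $v=g-1$. Adding a constant to $\bar m$ does not change $\varphi$, so we take $\bar m=m$ from now on. For $U,V>-1$, we have

$$\frac U{(1+U)^2}-\frac V{(1+V)^2}=\frac{(U-V)(1-UV)}{(1+U)^2(1+V)^2},\qquad\frac1{1+U}+\frac1{1+V}\ge1\iff UV\le1.\tag{12}$$

**Lemma 13.** *Assume (3) and $a>\bar a$. If $v_i>0$, then $u_j\ge(u_i/v_i)v_j$ for all $j>i$.*

**Proof.** Regard $f$ and $g$ as functions of $\theta\in[\theta_1,\theta_K]$. The ratio $R=\exp\{(a-\bar a)(\theta-\theta_1)\}$ is convex. So is $1/g$, because $\psi$ is convex. Let $S=u_i/v_i$, and note that $S>1$. Then,

$$\frac{u-Sv}{g}=R-S+\frac{S-1}{g}$$

is convex and vanishes at $\theta_1$ and $\theta_i$. Hence, it is non-negative beyond $\theta_i$. $\square$

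**Proof of Theorem 4.** Let $a>\bar a$, so that (i) holds. We show that (ii) is equivalent to the stated condition for $c=1$. The equivalence of (iii) and the condition for $c=K$ follows by changing the signs of $A$ and $\theta$.

Write $U=\nu[u]$ and $V=\nu[v]$. By (12) and continuity, the condition for $c=1$ says that $UV\le1$ for every distribution $\nu$. Mixing $\nu$ with $\delta_1$ shrinks $U$ and $V$ by a common factor. Thus, it suffices to consider $\nu$ on $\{2,\dots,K\}$, for which $U>V$.

Assume (ii). If $V\le0$, then $1/(1+V)\ge1$, and so $UV\le1$. If $V>0$, then (1) with $i=1$ and (12) give $UV\le1$.

Conversely, assume that $UV\le1$ for all $\nu$. Then, (1) holds for $i=1$ by (12). Let $i>1$. By Lemma 10, we may assume that $V>v_i$. Then, $v_i>0$, because otherwise the log-concavity of $g$ in $\theta$ would give $g_j\le g_i$ for all $j>i$. Lemma 13 gives $u_i\le(U/V)v_i$. Hence, by (12),

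$$\frac{U-u_i}{(1+U)^2}\ge\frac{V-v_i}{V}\,\frac{U}{(1+U)^2}\ge\frac{V-v_i}{(1+V)^2},$$

which is (1). $\square$

**Proof of Corollary 5.** The stated condition gives $p(c|a)\ge p(c)/2$ for all $a\in I$ and all $p(C)$, so Theorem 4 applies. Conversely, let $p(C)\to\delta_j$ and then $\bar a\to a$ in Theorem 4. This gives $2p(a|c)\ge p(a|j)$ for $c\in\{1,K\}$ and every $j$. By log-concavity in $\theta$, the minimum of $p(a|c)$ is attained at $c=1$ or $c=K$. $\square$

## C Proofs for Section 4.1

**Proof of Theorem 6.** We may assume that $m$ is non-decreasing. Let $w=f-g=u-v$, $U=x[u]$, and $V=x[v]$. Then, $\varphi=Q/T$, where

$$Q(x)=x[g]\,x[wm]-x[w]\,x[gm],\qquad T(x)=\frac{x[f]\,x[g]}{|x|}.$$

Since $R$ is increasing, $\varphi\ge0$ and $Q\ge0$. In particular, $\rho\ge0$. Let $\hat T=(\sqrt U+\sqrt V)^2$, and note that

$$T-\hat T=\frac{(|x|-\sqrt{UV})^2}{|x|}.\tag{13}$$

Define $\chi=Q/T$ where $UV\le|x|^2$, and $\chi=Q/\hat T$ where $UV\ge|x|^2$. By (13), $\chi\ge\varphi$, and the two formulas have the same value and gradient where $UV=|x|^2$. We show that $\chi$ is concave on ordered segments.

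On any segment, the quadratic $UV-|x|^2$ either vanishes identically or has at most two zeros. As $\chi$ is continuously differentiable, Lemma 9(b) reduces the claim to showing that each formula has a non-positive second derivative at $(\pi;s)$, for $\pi$ in its own region and $s$ non-decreasing. The case $\pi=\delta_1$ is trivial. Otherwise, $U>V>0$ and

$$\mu\le\mu_g\le\mu_v\le\mu_u\le\mu_w.\tag{14}$$

Indeed, $g$ and $v/g=1-1/g$ are non-decreasing, and so are $u/v$ and $w/u=1-v/u$ on $\{2,\dots,K\}$ by (4).

*First region.* Let $UV\le1$. Then, (12) and (14) give

$$\frac{\operatorname{cov}(f,s)}{\pi[f]^2}=\frac{U(\mu_u-\mu)}{(1+U)^2}\ge\frac{V(\mu_v-\mu)}{(1+V)^2}=\frac{\operatorname{cov}(g,s)}{\pi[g]^2}.$$

Thus, $\varphi''(\pi;s)\le0$ by Lemma 11.

*Second region.* Let $UV\ge1$. Since $Q/\hat T$ is homogeneous of degree one, its Hessian at $\pi$ annihilates $\pi$. Adding a constant to $s$ therefore leaves the second derivative unchanged. Choose the constant so that $\sqrt U\mu_u+\sqrt V\mu_v=0$. By (14), $\mu_g\le\mu_v\le0\le\mu_u\le\mu_w$. With primes denoting derivatives along $\pi(1+\tau s)$ at $\tau=0$, we have $\hat T'=0$ and

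$$\frac{\hat T''}{\hat T}=-\frac{\sqrt U\mu_u^2+\sqrt V\mu_v^2}{2(\sqrt U+\sqrt V)}=\frac{\mu_u\mu_v}{2}.$$

Moreover, $Q$ is a quadratic form, so

$$\tfrac12Q''=Q(\pi s)=\mu_g\mu_wQ(\pi)+\pi[g]\pi[w]\{\mu_g\operatorname{cov}_w(s,m)-\mu_w\operatorname{cov}_g(s,m)\}\le\mu_u\mu_vQ(\pi).$$

Consequently,

$$\left(\frac Q{\hat T}\right)''=\frac{Q''-Q\hat T''/\hat T}{\hat T}\le\frac32\,\mu_u\mu_v\frac{Q}{\hat T}\le0 .$$

*Upper bound.* Lemma 9(a) now gives

$$\sum_d\varphi(x^{(d)})\le\sum_d\chi(x^{(d)})\le\chi(p)=\kappa(p[f],p[g])\,\varphi(p),$$

which is the stated bound. The function $\kappa$ is continuous and symmetric. It is non-decreasing in each argument because, for $UV>1$,

$$\frac{\partial}{\partial U}\log\kappa(1+U,1+V)=\frac1{1+U}-\frac1{U+\sqrt{UV}}>0 .$$

Thus, $\rho\le\kappa(f_K,g_K)$.

*Lower bound.* Apply Lemma 12 with $\Lambda=1$, $i=1$, and $t=1-\sigma$. Let $\eta\to0$ and then $\nu\to\delta_K$. The bias ratio tends to

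$$\frac{H((1-\sigma)\delta_1+\sigma\delta_K)}{H(\delta_K)}=\frac{\sigma(1+u_K)(1+v_K)}{(1+\sigma u_K)(1+\sigma v_K)}.$$

If $u_Kv_K>1$, this equals $\kappa(f_K,g_K)$ at $\sigma=(u_Kv_K)^{-1/2}$. Otherwise, it tends to $1=\kappa(f_K,g_K)$ as $\sigma\to1$.

Finally, assume (3) and $a>\bar a\ge E[A|C=K]=\psi'(\theta_K)$. Then, $R$ is strictly increasing. So is $g$, because $\partial\log g/\partial\theta=\bar a-\psi'(\theta)>0$ for $\theta<\theta_K$. Condition (4) follows from Lemma 13. $\square$

**Proof of Theorem 7.** We may assume that $R$ and $m$ are non-decreasing, so that $\varphi(\pi)=\pi^f[m]-\pi^g[m]\ge0$ for all $\pi$. Apply Corollary 2 and (5) to the pair $(1,1/R)$ in place of $(f,g)$, with confounder distribution $p(C|a)$ and the same $p(D|C)$. This gives

$$\sum_dp(d|a)\,\varphi(p(C|d))\le\varphi(p).$$

The pair $(R,1)$ and the distribution $p(C|\bar a)$ give the same inequality with $p(d|\bar a)$. All terms are non-negative, so the bound follows from (5).

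In the ternary example, $p(d)/p(d|\bar a)=p(\bar a)/p(\bar a|d)\le\Gamma$, so the bound is at most $\Gamma$. Apply Lemma 12 with $\Lambda=1$, $i=2$, and $\nu=\delta_3$. Let $\eta\to0$, and then $\xi\to\delta_2$ and $t\to1$. The bias ratio tends to $H(\delta_2)/H(\delta_3)=\Gamma$. $\square$

## D Proofs for Section 4.2

**Proof of Theorem 8.** Let $e(a)=p(a|K-1)/p(a|K)$, which is proportional to $\exp\{-a(\theta_K-\theta_{K-1})\}$. For $c<K-1$, we have $p(a|c)/p(a|K)=o(e(a))$ as $a\to\infty$. Hence, for any fixed strictly positive $\pi$,

$$\pi^f[m]=m_K-(m_K-m_{K-1})\frac{\pi_{K-1}}{\pi_K}\,e(a)+o(e(a)),$$

and likewise for $g$ and $\bar a$. The ratio $e(a)/e(\bar a)$ is a constant smaller than 1. Therefore,

$$\varphi(\pi)=(m_K-m_{K-1})\frac{\pi_{K-1}}{\pi_K}\{e(\bar a)-e(a)\}(1+o(1)).$$

Substituting this in (5) shows that $\rho\to E[L(D)]$, where $L(d)=p(d|K-1)/p(d|K)$.

By the MLR property, $L$ is non-increasing and $D$ is stochastically non-decreasing in $C$. Thus, $E[L(D)|c]\ge E[L(D)|K-1]$ for all $c<K$. Finally, $E[L(D)|K]=1$ and

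$$E[L(D)|K-1]=1+\sum_d\frac{\{p(d|K-1)-p(d|K)\}^2}{p(d|K)}.$$

Averaging over $C$ gives the stated inequality. $\square$
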